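# Near-Optimality of the Cascaded Polytope for Nonbinary Parity Checks with Unit Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of exact polytope representations for linear-programming (LP) decoding over a finite ring with $q$ elements is studied. For a parity check of degree $d\ge3$ whose coefficients are units, the cascaded polytope of Flanagan, Skachek, Byrne and Greferath uses $(d-2)q^2$ inequalities. It is proved that every exact linear representation of such a check needs at least $dq^2\exp(-O(\sqrt{\log d\,\log\log d}))$ inequalities, where the implied constant is absolute. It is also proved that this bound adds up over the checks, within a constant factor, for every parity-check matrix with unit nonzero entries, common row weight $d\ge3$, bounded column weight and no cycle of length four. For fixed $d$, the least size for such a matrix with $m$ rows is therefore $\Theta(mq^2)$. Finally, over fields of characteristic two, the cone of a single check at a codeword is shown to have a representation of size $O(dq+q^2)$, up to logarithmic factors.

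**Keywords:** Linear-programming decoding, nonbinary LDPC codes, cascaded polytope, extension complexity.

## I. Introduction

*Linear-programming* (LP) decoding [1] replaces the convex hull of a code by the intersection of the convex hulls of its parity checks. Flanagan, Skachek, Byrne and Greferath [2] developed this method for codes over finite rings. For a check of degree $d$ over a ring with $q$ elements, their basic program has size exponential in $d$. They proved that two other polytopes define the same relaxation. One has size $O(qd^q)$ per check. The other, the *cascaded polytope*, extends a binary construction [3], [4] and has size $O(dq^2)$ per check. They asked whether the size can be reduced further.

Subsequent work has produced faster decoders [5] and explicit valid inequalities over prime fields [6]. In characteristic two, the check polytope is the full cyclic transversal polytope of [7], where its facets and extended formulations are studied. To our knowledge, $O(dq^2)$ is still the best published size for a general exact representation. The dimension gives a lower bound of order $dq$ only, and we know of no earlier lower bound in which the factors $d$ and $q^2$ multiply.

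In this work, we strengthen the representation theorem of [2] to a two-sided estimate. For checks with unit coefficients, we show that the cascaded polytope is optimal up to a factor $d^{o(1)}$ which does not depend on the ring. No relation between $d$ and $q$ is assumed. The same conclusion holds for the whole relaxation when the rows have a common weight, the columns have bounded weight, and the Tanner graph has no cycle of length four. For such codes with fixed degrees, this answers the question of [2] in the negative, up to a constant factor. The bounds concern exact linear representations, and make no claim about the running time of other decoding algorithms.

The proof starts from the factorization theorem of Yannakakis [8] and the associated rectangle method [9]. We construct a random submatrix of slacks which has rank $d-1$, and show that each term of a factorization contributes to it with probability at most $d^{o(1)}/q^2$. This kind of averaging is modelled on lower bounds for Kronecker products [10], [11]. The valid inequalities come from subadditive functions, as in Gomory's work [12]. The submatrix is a multiple of the adjacency matrix of a complete graph, which also underlies the Graham–Pollak theorem [13]. We use standard estimates for characters and Bohr sets [14]. The main new step is Lemma V.2, which avoids a union bound over the columns of the submatrix. Such a union bound would cancel the factor gained from the rank.

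Section II fixes notation, and Section III states the main results. The inequalities are constructed in Section IV, and the probability estimate is proved in Section V. Section VI completes the proofs. Section VII treats the cone at a codeword, and Section VIII lists open problems.

## II. General Settings

Let $\mathfrak R$ be a finite ring with identity and $q\ge2$ elements. Let $\mathcal H$ be an $m\times n$ matrix over $\mathfrak R$ with no zero column. Its $j$-th row has support $\mathcal I_j$ and weight $d_j$, and defines the local code
$$\mathcal C_j=\Big\{(x_i)_{i\in\mathcal I_j}:\ \sum_{i\in\mathcal I_j}x_i\mathcal H_{j,i}=0\Big\}.$$
The Tanner graph has no cycle of length four if and only if any two checks share at most one symbol.

We regard the LP variables $(f_i^{(\alpha)})_{\alpha\ne0}$ of symbol $i$ as a probability distribution $f_i$ on $\mathfrak R$, with the remaining mass at $0$. The decoding polytope $\bar{\mathcal Q}(\mathcal H)$ of [2] consists of all $(f_1,\dots,f_n)$ such that, for every $j$, the distributions $(f_i)_{i\in\mathcal I_j}$ are the marginals of a distribution on $\mathcal C_j$.

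A *representation* of a polyhedron $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by an affine map. Its *size* is the number of inequalities. The least size is the *extension complexity* $\operatorname{xc}(P)$. We use the following half of the factorization theorem.

**Lemma II.1** ([8]; see also [9]). *Let $P$ be a polytope of positive dimension, and let $r=\operatorname{xc}(P)$. There are nonnegative functions $\psi_1,\dots,\psi_r$ on the vertices of $P$ such that every affine function which is nonnegative on $P$ agrees on the vertices with a nonnegative combination of them. In particular, $r\ge\dim P$.*

For a finite abelian group $G$, let $P(G,d)$ be the set of $d$-tuples of marginals of distributions on $\{x\in G^d:\sum_ix_i=0\}$. If the nonzero entries of row $j$ are units, the substitution $x_i\mapsto x_i\mathcal H_{j,i}$ identifies the polytope of check $j$ with $P(G,d_j)$, where $G=(\mathfrak R,+)$. By dropping the last symbol, we identify the vertices of $P(G,d)$ with $G^{d-1}$.

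We write $[k]=\{1,\dots,k\}$, and $ge_i$ for the vector with entry $g$ in position $i$ and zeros elsewhere. Logarithms are natural.

A *character* is a homomorphism $\chi:G\to\mathbb R/\mathbb Z$, and $\|\cdot\|$ is the distance to the nearest integer. For a nonempty set $Z\subseteq G$ and a uniformly random character $\chi$, orthogonality gives
$$\mathbb E\,\Big|\frac1{|Z|}\sum_{z\in Z}\exp(2\pi\imath\chi(z))\Big|^2=\frac1{|Z|}.\tag{1}$$
The same identity holds with the roles of elements and characters exchanged.

## III. Size of Exact Polytope Representations

**Theorem III.1.** *There is an absolute constant $C$ such that the following holds with $\Lambda(d)=\exp(C\sqrt{\log d\,\log\log d})$. Suppose that the nonzero entries of $\mathcal H$ are units and that its Tanner graph has no cycle of length four. Suppose that $3\le\delta\le d_j\le d$ for all $j$, and that every column has weight at most $c$. Then*
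$$\frac{\delta}{c^2d}\cdot\frac{q^2}{\Lambda(d)}\sum_{j=1}^md_j\ \le\ \operatorname{xc}(\bar{\mathcal Q}(\mathcal H))\ \le\ q^2\sum_{j=1}^m(d_j-2).$$

The upper bound is the cascaded polytope of [2, Section IX]. It replaces check $j$ by $d_j-2$ checks of degree three, each with $q^2$ local codewords. Its only inequalities state that the weights of these codewords are nonnegative.

The lower bound will follow from a statement about Cartesian products. Extension complexity is not additive over products in general, as shown by Shitov and by Liu (see [15]), so the sum in the next theorem requires its own argument.

**Theorem III.2.** *There is an absolute constant $C_0$ such that, for every abelian group $G$ of finite order $q\ge2$, all integers $3\le d_1,\dots,d_\nu\le d$, and every integer $t\ge2$,*
$$\operatorname{xc}\Big(\prod_{\alpha=1}^{\nu}P(G,d_\alpha)\Big)\ \ge\ t^{-C_0t}\,d^{-3/t}\,q^2\sum_{\alpha=1}^{\nu}d_\alpha .$$

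**Example III.1.** A single check with unit coefficients is the case $m=c=1$, $\delta=d$. For a check of degree $q-1$ over $\mathrm{GF}(q)$, such as one row of the usual Reed–Solomon parity-check matrix, the least size is $q^{3-o(1)}$. The dimension of this polytope is less than $q^2$.

**Example III.2.** Fix $c$ and $d\ge3$. For every $(c,d)$-regular matrix with unit nonzero entries and no cycle of length four, the least size is $\Theta(mq^2)$. The implied constants depend on neither the ring nor the length.

## IV. A Random Family of Valid Inequalities

In Sections IV and V we consider one polytope $P(G,k+1)$ with $k\ge2$, whose vertex set is $G^k$. Fix an integer $t\ge2$, and put
$$\varepsilon=\frac1{100},\qquad\theta=\frac{\varepsilon}{2t},\qquad\gamma=\frac{\varepsilon\theta}{2}.$$
In these two sections we assume that $q=|G|\ge6400/\gamma$. Smaller groups are treated in Section VI.

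### A. The Random Choices

Fix a character $\tau$ whose order equals the exponent of $G$. We regard its values as real numbers in $[0,1)$. Choose a list $\Omega_0$ of four characters and two lists $\Omega_1,\Omega_2$ of $t$ characters each, all independently and uniformly. Define
$$N_\ell(x)=\max_{\chi\in\Omega_\ell}\|\chi(x)\|\quad(\ell=0,1,2),\qquad N(x)=\max_\ell N_\ell(x).$$
These functions are even and satisfy the triangle inequality. Let
$$K=\{h\in G:N(h)\le\varepsilon\tau(h)\},\qquad U=\{h\in K:\tau(h)\le\theta\}.$$
Then $0\in U$. Moreover, for $h_1,\dots,h_s\in U$ with $s\le2t$,
$$\sum_a\tau(h_a)\le\varepsilon\qquad\text{and}\qquad N\Big(\sum_ah_a\Big)\le\varepsilon.\tag{2}$$

Next, choose $g_1,g_2,h_0\in G$ and $b\in G^k$ uniformly, independently of each other and of the characters. Let $\mathcal G$ be the event that
$$h_0\in U,\qquad\tau(g_1)<\tfrac1{10},\qquad\tfrac13\le\tau(g_2)\le\tfrac23,$$
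and
$$N_0(x)\ge\tfrac16\quad\text{for all }x\in\{g_1,\ g_2,\ g_1+g_2,\ g_1-g_2\}.\tag{3}$$
The only purpose of $h_0$ is to weight each choice of characters by $|U|$.

**Proposition IV.1.** $\Pr(\mathcal G)\ge\theta\gamma^{2t+4}/(400\cdot6^4)$.

This estimate is proved in the Appendix. For the rest of this section, fix an outcome in $\mathcal G$.

### B. A Subadditive Function

For $\ell=1,2$, define
$$A_\ell^+=\{x:N_0(x-g_\ell)\le2\varepsilon\},$$
$$A_\ell=\{x\in A_\ell^+:\ N_{3-\ell}(x-g_\ell)\le2\varepsilon,\ \ N_\ell(x-g_\ell)\ge\tfrac18\}.$$
The *price* $p(x)$ is the least applicable value among $0$ on $K$, $2$ on $A_1\cup A_2$, $3$ on $A_1^+\cup A_2^+$, and $5$ on $G$. The *cost* of a decomposition $x=\sum_ax_a$ is $\sum_a(5\tau(x_a)+p(x_a))$. Let $\rho(x)$ be the least cost of a decomposition of $x$. Then $\rho(0)=0$ and $\rho(x+y)\le\rho(x)+\rho(y)$.

**Lemma IV.2.** *Let $\ell\in\{1,2\}$.*

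1. *If $x=g_\ell+\kappa$ with $N(\kappa)\le2\varepsilon$, then $\rho(x)\ge5\tau(x)+3$.*
2. *If $x=g_1+g_2+\kappa$ with $N_0(\kappa)\le4\varepsilon$ and $N_\ell(\kappa)\le4\varepsilon$, then $\rho(x)\ge5\tau(x)+5$.*

*Proof.* Suppose that some decomposition has smaller cost. The difference $\sum_a\tau(x_a)-\tau(x)$ is a nonnegative integer, and it must be zero because the cost is less than $5\tau(x)+5$. Hence $\sum_a\tau(x_a)<1$, and the summands lying in $K$ add up to an element $z$ with $N(z)\le\varepsilon$. We examine the summands outside $K$.

1) The total price is less than $3$, so there is at most one such summand, and it lies in $A_1\cup A_2$. If there is none, then $N_0(g_\ell)\le3\varepsilon$. If it lies in $A_{3-\ell}$, then $N_0(g_1-g_2)\le5\varepsilon$. Both contradict (3). If it lies in $A_\ell$, then $N_\ell(\kappa)\ge\frac18-\varepsilon>2\varepsilon$, contrary to the hypothesis.

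2) The total price is less than $5$. So there is no such summand, or there is one from $A_1^+\cup A_2^+$, or there are two from $A_1\cup A_2$. If there is one from $A_1$ and one from $A_2$, then $N_\ell(\kappa)\ge\frac18-3\varepsilon>4\varepsilon$, contrary to the hypothesis. In every other case their sum is $y+\kappa'$, where $y\in\{0,g_1,g_2,2g_1,2g_2\}$ and $N_0(\kappa')\le4\varepsilon$. Then $N_0(g_1+g_2-y)\le9\varepsilon<\frac16$, which contradicts (3). ∎

### C. The Inequalities and Their Zeros

For $j\in[k]$ and $x\in G^k$, define
$$\varphi_j(x)=\sum_{i=1}^k\rho(u_i)-\rho\Big(\sum_{i=1}^ku_i\Big),\qquad\text{where }u=x-b+g_2e_j.$$
Each term depends on only one of the $k+1$ symbols, since the last symbol is $-\sum_ix_i$. By subadditivity, $\varphi_j\ge0$. Thus $\varphi_j$ extends to an affine function which is nonnegative on $P(G,k+1)$.

Consider the vertices $x^i=b+g_1e_i$ for $i\in[k]$. We have
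$$\varphi_j(x^i)=\begin{cases}0&\text{if }i=j,\\ \rho(g_1)+\rho(g_2)-\rho(g_1+g_2)&\text{if }i\ne j.\end{cases}\tag{4}$$
The second value is at least $1$, by part 1 of Lemma IV.2 and the bound $\rho(g_1+g_2)\le5\tau(g_1)+5\tau(g_2)+5$. The matrix (4) is therefore a positive multiple of a matrix with eigenvalues $k-1$ and $-1$, and it has rank $k$.

**Lemma IV.3.** *Let $w=b+\sum_{a=1}^th_ae_{l_a}$, where $h_1,\dots,h_t\in U$ and $l_1,\dots,l_t\in[k]$. Let $i,j\in[k]$. The positions need not be distinct.*

1. *If $N(\kappa)\le\varepsilon$ and $\|\tau(\kappa)\|\le\varepsilon$, then $\varphi_j(w+\kappa e_j)=0$.*
2. *Let $\ell\in\{1,2\}$. Suppose that $\tau(g_1+\kappa_1)<\frac1{10}$, that $N_\ell(\kappa_\ell)\ge\frac18$, and that $\|\chi(\kappa_1)\|\le\varepsilon$ and $\|\chi(\kappa_2)\|\le2\varepsilon$ for all $\chi\in\{\tau\}\cup\Omega_0\cup\Omega_{3-\ell}$. Then*
$$\varphi_j\big(w+(g_1+\kappa_1)e_i+\kappa_2e_j\big)=0.$$

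*Proof.* In both cases, the vector $u$ is obtained by placing certain group elements, which we call pieces, in the $k$ positions. Hence $\sum_i\rho(u_i)$ is at most the total cost of the pieces. It suffices to show that this cost is at most $\rho(y)$, where $y$ is the sum of the pieces.

1) The pieces are $g_2+\kappa$ and $h_1,\dots,h_t$. Their $\tau$-values add up to at most $\frac23+2\varepsilon<1$, and hence to exactly $\tau(y)$. Their total price is at most $3$, because $g_2+\kappa\in A_2^+$. By (2), $N(y-g_2)\le2\varepsilon$, so part 1 of Lemma IV.2 applies.

2) The pieces are $g_1+\kappa_1$, $g_2+\kappa_2$ and $h_1,\dots,h_t$. Their $\tau$-values add up to at most $\frac1{10}+\frac23+3\varepsilon<1$, and hence to exactly $\tau(y)$. One of the first two pieces lies in $A_\ell$ and the other in $A_{3-\ell}^+$, so the total price is at most $5$. By (2), both $N_0$ and $N_{3-\ell}$ are at most $4\varepsilon$ on $y-g_1-g_2$, so part 2 of Lemma IV.2 applies. ∎

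## V. Sets That Avoid the Zeros

We say that a set $R\subseteq G^k$ *serves* an outcome in $\mathcal G$ if there are $i,j\in[k]$ such that $x^i\in R$ and $\varphi_j$ is positive on all of $R$. In this section, we bound the probability that a fixed set serves the random outcome.

### A. Isolated Points in a Plane

Divide $\mathbb R/\mathbb Z$ into the $100$ intervals $[a\varepsilon,(a+1)\varepsilon)$. Write $x\equiv x'$ if $\chi(x)$ and $\chi(x')$ lie in the same interval for every $\chi\in\{\tau\}\cup\Omega_0\cup\Omega_1\cup\Omega_2$. For $\ell=1,2$, write $x\equiv_\ell x'$ if this holds for every $\chi\in\{\tau\}\cup\Omega_0\cup\Omega_{3-\ell}$. Each of these relations has at most $W=100^{2t+5}$ classes. We extend them to $G^2$ coordinatewise.

**Definition V.1.** A point $y=(y_1,y_2)$ of a set $Y\subseteq G^2$ is *isolated* in $Y$ if, for both $\ell=1$ and $\ell=2$, every $y'\in Y$ with $y'\equiv_\ell y$ satisfies $N_\ell(y'_\ell-y_\ell)<\frac16$. The number of isolated points is denoted by $I(Y)$.

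**Lemma V.1.** *For any sets $Y_1,\dots,Y_k\subseteq G^2$ which do not depend on the random characters,*
$$\mathbb E\max_jI(Y_j)\le16W^4k^{2/t}.$$

*Proof.* Consider one set $Y$. For a class $S$ of $Y$ under $\equiv_\ell$, let $Z_\ell(S)$ be the set of $\ell$-th coordinates of its points. Let $T_\ell$ be the largest value of $|Z_\ell(S)|$ over the classes containing an isolated point, or $0$ if there is no such class. A class under $\equiv$ which contains an isolated point has at most $T_1T_2$ points. Therefore $I(Y)\le W^2T_1T_2$.

Condition on $\Omega_0$ and $\Omega_{3-\ell}$, which determine the classes $S$. Suppose that $S$ contains an isolated point $y$. Then every $\chi\in\Omega_\ell$ satisfies $\|\chi(z-y_\ell)\|<\frac16$ for all $z\in Z_\ell(S)$. The average of $\exp(2\pi\imath\chi(z))$ over $Z_\ell(S)$ thus has modulus greater than $\frac12$. By (1), Markov's inequality and the independence of the $t$ characters, this has probability at most $(4/|Z_\ell(S)|)^t$.

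Summing over the at most $W^2$ classes gives $\mathbb E\,T_\ell^t\le4^tW^2$. It follows that
$$\mathbb E\,I(Y)^{t/2}\le W^t\,\mathbb E\,\frac{T_1^t+T_2^t}{2}\le4^tW^{t+2}.$$
Since $t\ge2$, Jensen's inequality yields
$$\mathbb E\max_jI(Y_j)\le(k\,4^tW^{t+2})^{2/t}\le16W^4k^{2/t}.\qquad∎$$

### B. Counting over All Positions

Fix $R\subseteq G^k$. We absorb the choice of the index $i$ by setting
$$\tilde R=\{(g,v)\in G\times G^k:\ v+ge_i\in R\text{ for some }i\in[k]\}.$$
For $v\in G^k$ and $j\in[k]$, define
$$Y_{v,j}=\{(y_1,y_2)\in G^2:\ (y_1,\ v+(y_2-v_j)e_j)\in\tilde R\}.$$
This set depends on neither $v_j$ nor the characters.

Now fix the characters. A *$j$-successor* of $X=(g,v)\in\tilde R$ is a point $(g',v')\in\tilde R$ such that
$$g'\equiv g\quad\text{and}\quad v'=v-he_j+h'e_l\quad\text{for some }h,h'\in U,\ l\in[k].$$
Let $F_0(X)$ be the set of all $j\in[k]$ satisfying both of the following conditions:

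* the point $(g,v_j)$ is isolated in $Y_{v,j}$;
* $v-he_j\notin R$ for every $h\in U$.

Recursively, let
$$F_{s+1}(X)=\{j:\ j\in F_s(X')\text{ for every $j$-successor $X'$ of $X$}\}.$$
Every point is its own $j$-successor, so $F_0(X)\supseteq F_1(X)\supseteq\cdots$. These sets depend only on $R$ and the characters.

**Lemma V.2.** *For every choice of the characters,*
$$|U|\cdot\big|\{X\in\tilde R:F_t(X)\ne\emptyset\}\big|\ \le\ t\,k^{1/t}\,W\sum_{z\in G^k\setminus R}\max_jI(Y_{z,j}).$$

*Proof.* If $F_t(X)\ne\emptyset$, then the $t$ ratios $|F_{s+1}(X)|/|F_s(X)|$ with $0\le s<t$ have product at least $1/k$. One of them is therefore at least $k^{-1/t}$. So it suffices to prove, for each $s$, that
$$|U|\sum_{X:\,F_s(X)\ne\emptyset}\frac{|F_{s+1}(X)|}{|F_s(X)|}\ \le\ W\sum_{z\notin R}\max_jI(Y_{z,j}).\tag{5}$$

Consider all triples $(X,j,h)$ with $X=(g,v)\in\tilde R$, $j\in F_{s+1}(X)$ and $h\in U$. Give such a triple the weight $1/|F_s(X)|$. The total weight is the left side of (5). Label the triple by the $\equiv$-class of $g$ together with the vector $z=v-he_j$. Since $j\in F_0(X)$, we have $z\notin R$.

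Fix a label which occurs, and let $\Gamma$ be the set of indices $j$ appearing in its triples. Suppose that $(X,j,h)$ and $(X',l,h')$ both have this label, where $X'=(g',v')$. Then $g'\equiv g$ and
$$v'=z+h'e_l=v-he_j+h'e_l.$$
Thus $X'$ is a $j$-successor of $X$, and so $j\in F_s(X')$. This proves that $\Gamma\subseteq F_s(X')$ for every $X'$ occurring with the label. Every triple with this label consequently has weight at most $1/|\Gamma|$.

For a given $j\in\Gamma$, a triple with this label is determined by the pair $(g,v_j)$, which is isolated in $Y_{v,j}=Y_{z,j}$. Hence there are at most $|\Gamma|\max_jI(Y_{z,j})$ triples with this label, and their total weight is at most $\max_jI(Y_{z,j})$. Each $z$ occurs in at most $W$ labels, and (5) follows. ∎

**Lemma V.3.** *If $R$ serves an outcome in $\mathcal G$, then $(g_1,b)\in\tilde R$ and $F_t(g_1,b)\ne\emptyset$.*

*Proof.* Suppose that $x^i\in R$ and that $\varphi_j$ is positive on $R$. The first condition gives $(g_1,b)\in\tilde R$. We show that $j\in F_t(g_1,b)$. By the recursion, it suffices to show that $j\in F_0(g,v)$ for every point $(g,v)$ reached from $(g_1,b)$ by taking a $j$-successor $t$ times.

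For such a point we have $g\equiv g_1$ and $v=w-\sigma e_j$, where $w$ is as in Lemma IV.3 and $\sigma$ is a sum of $t$ elements of $U$. Let $h\in U$. By (2), part 1 of Lemma IV.3 applies with $\kappa=-\sigma-h$. Thus $\varphi_j(v-he_j)=0$, and so $v-he_j\notin R$.

Suppose now that $(g,v_j)$ is not isolated in $Y_{v,j}$. Then there are $\ell\in\{1,2\}$ and a point $(y_1,y_2)\in Y_{v,j}$ with $(y_1,y_2)\equiv_\ell(g,v_j)$, such that $N_\ell$ is at least $\frac16$ on the difference of the $\ell$-th coordinates. Put
$$\kappa_1=y_1-g_1,\qquad\kappa_2=y_2-v_j-\sigma.$$
We check the hypotheses of part 2 of Lemma IV.3.

* Since $y_1\equiv_\ell g_1$ and $[0,\frac1{10})$ is a union of our intervals, $\tau(y_1)<\frac1{10}$.
* For $\chi\in\{\tau\}\cup\Omega_0\cup\Omega_{3-\ell}$, we have $\|\chi(\kappa_1)\|\le\varepsilon$. By (2), we also have $\|\chi(\kappa_2)\|\le2\varepsilon$.
* Since $N(g-g_1)\le\varepsilon$ and $N(\sigma)\le\varepsilon$, we have $N_\ell(\kappa_\ell)\ge\frac16-\varepsilon>\frac18$.

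By the definition of $Y_{v,j}$, there is an index $i'$ such that $R$ contains
$$v+(y_2-v_j)e_j+y_1e_{i'}=w+(g_1+\kappa_1)e_{i'}+\kappa_2e_j.$$
Lemma IV.3 shows that $\varphi_j$ vanishes at this point, which is a contradiction. ∎

**Proposition V.4.** *There is an absolute constant $C_1$ such that, for every $R\subseteq G^k$,*
$$\Pr(R\text{ serves the outcome}\mid\mathcal G)\ \le\ \frac{t^{C_1t}\,k^{3/t}}{q^2}\Big(1-\frac{|R|}{q^k}\Big).$$

*Proof.* By Lemma V.3, if $\mathcal G$ occurs and $R$ serves the outcome, then $h_0\in U$, $(g_1,b)\in\tilde R$ and $F_t(g_1,b)\ne\emptyset$. Given the characters, the triple $(h_0,g_1,b)$ is uniform on a set of size $q^{k+2}$. By Lemmas V.2 and V.1, the probability of these three conditions is at most
$$\frac{t\,k^{1/t}W}{q^{k+2}}\sum_{z\notin R}\mathbb E\max_jI(Y_{z,j})\ \le\ \frac{16\,t\,W^5k^{3/t}}{q^2}\Big(1-\frac{|R|}{q^k}\Big).$$
Finally, $16tW^5/\Pr(\mathcal G)\le t^{C_1t}$ for an absolute constant $C_1$, by Proposition IV.1. ∎

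## VI. From Single Checks to Tanner Graphs

### A. Products of Check Polytopes

The factor $1-|R|/q^k$ in Proposition V.4 is what allows the bounds for different checks to be added.

*Proof of Theorem III.2.* Let $r$ be the extension complexity of the product, and put $k_\alpha=d_\alpha-1\ge\frac23d_\alpha$. The product projects onto a product of $\sum_\alpha k_\alpha$ simplices of dimension $q-1$, so $r\ge\sum_\alpha k_\alpha$. If $q<6400/\gamma$, then $q^2=O(t^2)$, and this already proves the theorem. We may therefore assume that $q\ge6400/\gamma$.

Take functions $\psi_1,\dots,\psi_r$ on $\prod_\alpha G^{k_\alpha}$ as in Lemma II.1. Let $R_{a,\alpha}$ be the projection of the support of $\psi_a$ onto factor $\alpha$, and put $\eta_{a,\alpha}=1-|R_{a,\alpha}|/q^{k_\alpha}$.

Fix $\alpha$. For this factor, draw an outcome as in Section IV, conditioned on $\mathcal G$. Independently, draw uniform vertices $y=(y_\beta)_{\beta\ne\alpha}$ of the other factors. Each $\varphi_j$ extends to a nonnegative affine function on the product. Hence there are $\lambda_{a,j}\ge0$ such that
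$$\varphi_j(x)=\sum_{a=1}^r\lambda_{a,j}\,\psi_a(x,y')\quad\text{for every vertex }(x,y').\tag{6}$$
Evaluating (6) at the vertices $(x^i,y)$ writes the matrix (4) as a sum of $r$ matrices of rank at most one. At least $k_\alpha$ of them must be nonzero.

Suppose that the $a$-th matrix is nonzero. Then $\lambda_{a,j}>0$ and $\psi_a(x^i,y)>0$ for some $i,j$. By (6), $\varphi_j$ is positive on $R_{a,\alpha}$. So $R_{a,\alpha}$ serves the outcome, and moreover $y_\beta\in R_{a,\beta}$ for all $\beta\ne\alpha$. Taking expectations and using Proposition V.4, we obtain
$$k_\alpha\le\frac{t^{C_1t}d^{3/t}}{q^2}\sum_{a=1}^r\eta_{a,\alpha}\prod_{\beta\ne\alpha}(1-\eta_{a,\beta}).$$
For each $a$, the sum $\sum_\alpha\eta_{a,\alpha}\prod_{\beta\ne\alpha}(1-\eta_{a,\beta})$ is the probability that exactly one of $\nu$ independent events occurs, so it is at most $1$. Summing over $\alpha$ gives $\sum_\alpha k_\alpha\le t^{C_1t}d^{3/t}q^{-2}r$, which proves the theorem. ∎

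### B. A Section of the Decoding Polytope

**Lemma VI.1.** *Under the hypotheses of Theorem III.1, the intersection of $\bar{\mathcal Q}(\mathcal H)$ with some affine subspace is affinely isomorphic to a product $\prod_{j\in J}P(G,a_j)$, where $G=(\mathfrak R,+)$, $3\le a_j\le d$, and*
$$\sum_{j\in J}a_j\ge\frac{\delta}{72c^2d}\sum_{j=1}^md_j.$$

*Proof.* Mark each check independently with probability $\mu=\delta/(24c^2d)$. Call a check $l$ *crowded* if at least $d_l-1$ of its symbols belong to marked checks other than $l$. Let $J'$ be the set of marked checks which share no symbol with any crowded check other than themselves.

Every check $l\notin J'$ has at least two symbols which belong to no check of $J'$. If $l$ is not crowded, this follows from the definition. If $l$ is crowded, then none of its symbols belongs to a check of $J'$.

A symbol of $j\in J'$ is *private* if it belongs to no other check of $J'$. Let $a_j$ be the number of private symbols of $j$, and let $J=\{j\in J':a_j\ge3\}$.

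Condition on a given check $j$ being marked, and let $l\ne j$ share a symbol with $j$. If $l$ is crowded, then at least $d_l-2$ of its other $d_l-1$ symbols belong to marked checks other than $l$. As there is no cycle of length four, these events involve disjoint sets of checks, none containing $j$. Since $c\mu\le\frac14$, the probability that $l$ is crowded is at most
$$(d_l-1)(c\mu)^{d_l-2}\le(d_l-1)\,4^{3-d_l}\,c\mu\le\frac{6c\mu}{d_l}\le\frac{6c\mu}{\delta}.$$
There are at most $cd$ such checks $l$, so $j\notin J'$ with conditional probability at most $\frac14$.

Each symbol of $j$ belongs to another marked check with probability at most $c\mu\le\frac1{24}$. By Markov's inequality, the probability that at least $d_j/6$ of them do so is at most $\frac14$. Thus, with conditional probability at least $\frac12$, we have $j\in J'$ and $a_j>\frac56d_j$, which implies $a_j\ge3$. Therefore
$$\mathbb E\sum_{j\in J}a_j\ge\frac\mu3\sum_{j=1}^md_j.$$
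Fix a marking for which the sum is at least this large.

We now define the subspace. If symbol $i$ belongs to no check of $J'$, require $f_i$ to be uniform. Leave the private symbols of the checks in $J$ free. For every remaining symbol, require $f_i$ to be the point mass at $0$.

A check outside $J'$ has two uniform symbols, and it then admits arbitrary distributions on its other symbols. To see this, sample those other symbols and one uniform symbol independently, and solve for the second uniform symbol. The solution is uniformly distributed because the coefficients are units.

A check in $J'\setminus J$ has all its symbols equal to $0$, so it is satisfied. A check $j\in J$ requires exactly that the distributions of its private symbols lie in a copy of $P(G,a_j)$. The intersection is therefore the stated product. ∎

*Proof of Theorem III.1.* The upper bound was noted in Section III. Intersecting with an affine subspace only adds equations to a representation, so it cannot increase the extension complexity. Lemma VI.1 and Theorem III.2 give
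$$\operatorname{xc}(\bar{\mathcal Q}(\mathcal H))\ge t^{-C_0t}\,d^{-3/t}\,q^2\cdot\frac{\delta}{72c^2d}\sum_{j=1}^md_j.$$
Take $t=\max\{2,\lceil\sqrt{\log d/\log\log d}\,\rceil\}$. For $d\ge3$, both $t\log t$ and $(\log d)/t$ are $O(\sqrt{\log d\,\log\log d})$, and the theorem follows. ∎

## VII. The Cone at a Codeword

The cone of a polytope at a vertex can be much simpler than the polytope itself [17]. In characteristic two this happens for check polytopes, so the product bound above cannot be deduced from any one such cone. By translation symmetry it suffices to consider the zero codeword, which is the origin in the coordinates $(f_i^{(\alpha)})_{\alpha\ne0}$. The construction uses colour coding [16].

**Proposition VII.1.** *Let $G=\mathbb Z_2^s$ with $s\ge1$, let $q=2^s$, and let $d\ge3$. The cone generated by $P(G,d)$ has a representation of size $O\big((dq+s^2q^2)\,s\log d\big)$.*

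*Proof.* Any $s+1$ elements of $G$ are linearly dependent over $\mathrm{GF}(2)$. So a codeword of weight greater than $s+1$ splits into two nonzero codewords with disjoint supports. The cone is therefore generated by the codewords of weight at most $s+1$.

A random colouring of $[d]$ with $M=(s+1)^2$ colours is injective on a given set of at most $s+1$ positions with probability at least $\frac12$. By a union bound, there are $O(s\log d)$ colourings such that every such set is coloured injectively by one of them.

For one colouring, consider the cone generated by the codewords having at most one nonzero symbol of each colour. We claim that it consists of all $f\ge0$ whose colour sums
$$F_u^{(\alpha)}=\sum_{i\text{ of colour }u}f_i^{(\alpha)}\qquad(u\in[M],\ \alpha\ne0)$$
lie in the cone generated by $P(G,M)$. This condition is clearly necessary. Conversely, write $F$ as a positive combination of codewords of length $M$. In each of them, move a nonzero symbol $\alpha$ in place $u$ to a position $i$ of colour $u$, chosen with probability $f_i^{(\alpha)}/F_u^{(\alpha)}$. Taking expectations expresses $f$ in the required form.

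The homogenized cascaded polytope now gives a representation of this cone with at most $dq+Mq^2$ inequalities. The required cone is the sum of these $O(s\log d)$ cones. ∎

For $d=q=2^s$, the cone at every codeword thus has a representation of size $O(q^2\log^4q)$, whereas the polytope requires size $q^{3-o(1)}$.

## VIII. Future Research

For growing check degree, Theorem III.1 leaves a gap of $\Lambda(d)=d^{o(1)}$. We do not know whether $\operatorname{xc}(P(G,d))=\Theta(dq^2)$ uniformly in $d$ and $G$, or whether an unbounded saving is possible. We have also not determined the correct dependence on the column weight, or on the ratio between the largest and smallest row weights.

The rank argument in Section VI relies on the representation being exact and linear. It remains open whether the factors $d$ and $q^2$ also multiply for semidefinite representations, and how much can be saved by a relaxation that only approximates $\bar{\mathcal Q}(\mathcal H)$.

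## Appendix

### Proof of Proposition IV.1

Let $\zeta$ be uniform on a finite subgroup of $\mathbb R/\mathbb Z$. Counting its elements shows that $\Pr(\zeta\in[0,\beta))\ge\beta$ for $0<\beta\le1$. If the subgroup is nontrivial, then also $\Pr(\zeta\in[\frac13,\frac23])\ge\frac15$.

Let $Q$ be the exponent of $G$. Every character takes values in the multiples of $1/Q$, and $\tau$ takes each of these values equally often. Define
$$H_0=\begin{cases}\{h:\theta/2\le\tau(h)\le\theta\}&\text{if }Q\ge2/\theta,\\ \{h:\tau(h)=0\}&\text{otherwise.}\end{cases}$$
The density of $H_0$ is at least $\lfloor Q\theta/2\rfloor/Q$ in the first case, and equals $1/Q$ in the second. In both cases it is at least $\theta/4$.

If $h\in H_0$ and $N(h)\le\gamma$, then $h\in U$. In the first case this holds because $\gamma\le\varepsilon\tau(h)$. In the second case $\gamma<1/Q$, which forces $N(h)=0$.

Fix $h_0\in H_0$, and let $B=\{\chi:\|\chi(h_0)\|\le\gamma\}$. For a uniform character $\chi$, the value $\chi(h_0)$ is uniform on a finite subgroup, so $|B|\ge\gamma q\ge6400$.

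Call $x\in G$ *balanced* if the average of $\exp(2\pi\imath\chi(x))$ over $\chi\in B$ has modulus at most $\frac14$. By the dual form of (1) and Markov's inequality, a uniform element fails to be balanced with probability at most $16/|B|\le\frac1{400}$. Each of the four elements in (3) is uniform on $G$. The conditions on $\tau(g_1)$ and $\tau(g_2)$ hold with probability at least $\frac1{50}$. Hence, with probability at least $\frac1{100}$, these conditions hold and all four elements are balanced. Fix such $g_1$ and $g_2$.

For a balanced $x$, let $\beta$ be the fraction of $\chi\in B$ with $\|\chi(x)\|\ge\frac16$. Taking real parts gives $\frac12(1-\beta)-\beta\le\frac14$, so $\beta\ge\frac16$.

Assign one character of $\Omega_0$ to each of the four elements in (3). With probability at least $\gamma^{2t+4}/6^4$, all $2t+4$ random characters lie in $B$, and each assigned character has $\|\chi(x)\|\ge\frac16$ on its element $x$. In that case $h_0\in U$ and (3) holds. Multiplying the three probabilities gives
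$$\Pr(\mathcal G)\ge\frac\theta4\cdot\frac1{100}\cdot\frac{\gamma^{2t+4}}{6^4}.\qquad∎$$
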